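# Sharp bounds for the generalized gradients in optimality conditions for nonsmooth Roesser systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Discrete Roesser control systems with locally Lipschitzian data and closed convex control sets are considered. It is shown that Hiriart-Urruty's partial gradient $E$ in the known necessary conditions can be replaced by $\frac13C+\frac23E$, where $C\subset E$ is Clarke's partial gradient. If both states and the control have the same dimension, this is the smallest valid convex-valued formula in $C$ and $E$ which commutes with translations, stays inside $E$ and is applied to all three variables. The Michel–Penot multiplier rule is also strengthened, to an inequality between the upper Dini and Michel–Penot derivatives, and the best constant in it is found for all state and control dimensions. The lower bounds for control problems hold on every grid with at least three rows and three columns.

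**Keywords:** Roesser's model, optimal control, partial generalized gradients, multiplier rules, lower bounds.

## 1. Introduction

The purpose of this paper is to find how far the sets occurring in necessary optimality conditions for nonsmooth Roesser systems can be reduced.

Such conditions were derived by Studniarski (1998). They consist of three inclusions at each grid point, one for each state vector and one for the control, written with the partial gradients of Hiriart-Urruty (1979). Stronger conditions follow from general multiplier rules. These use the full gradient of Clarke (1983), the smaller subdifferential of Michel and Penot (1984), for which the rule is due to Ioffe (1993), or the nonconvex limiting subdifferential (Mordukhovich, 2006). As far as we know, Ioffe's is the sharpest convex-valued subdifferential rule available for arbitrary Lipschitzian equality constraints. Other refinements require more structure. For instance, Bachir and Lyu (2023) use Dini derivatives with differentiable equality constraints, and Dolgopolik (2019) assumes quasidifferentiability.

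We place Studniarski's conditions in two families of stronger ones and locate the exact boundary of validity in each.

The first family combines the partial gradients obtained by freezing different groups of variables. A combination is valid if it is dominated by a random ordering of the three variables (Theorem 3.1). The converse holds when each variable has dimension at least four (Theorem 5.2). In all dimensions, the total weight which can be moved from Hiriart-Urruty's partial gradients to Clarke's is exactly one (Theorem 5.1).

The second family does not depend on coordinates. For a Lipschitzian program with $k$ equality constraints on a closed convex set, we find a Lagrangian $L$ such that
$$L^+(\bar y;d)+kL^\diamond(\bar y;d)\ge0$$
for every direction $d$ pointing into the set. Here $L^+$ is the upper Dini derivative and $L^\diamond$ is the Michel–Penot derivative. Ioffe's rule corresponds to the weaker inequality $L^\diamond\ge0$. No further restriction on these derivatives in the directions $\pm d$ is valid for all such programs (Theorem 5.4). For Roesser systems the best constant does not grow with the grid (Theorems 3.2 and 5.3).

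Several ideas in the proofs are known. The use of Brouwer's theorem for multiplier rules follows Halkin (1974), and the use of convex approximations with Lipschitzian equality constraints follows Ioffe (1984, 1993). Changing variables one after another, with the remaining ones frozen, is a device of interval analysis (Hansen, 1968); see also the partial pseudo-Jacobians of Jeyakumar and Luc (2008). Averaging over orderings comes from the Shapley value and the random-order values of Weber (1988).

## 2. Definitions and preliminaries

All spaces are Euclidean, and all functions describing a problem are locally Lipschitzian. We write $\sigma_D$ for the support function of $D$, and put $t_+=\max\{t,0\}$, $t_-=\max\{-t,0\}$. For a real function $g$, let
$$g^+(y;d):=\limsup_{t\downarrow0}\frac{g(y+td)-g(y)}t,$$
$$g^\diamond(y;d):=\sup_z\limsup_{t\downarrow0}\frac{g(y+tz+td)-g(y+tz)}t,$$
$$g^\circ(y;d):=\limsup_{z\to y,\ t\downarrow0}\frac{g(z+td)-g(z)}t.$$
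The last expression is the support function of Clarke's gradient $\partial g(y)$. The definitions give
$$g^+\le g^\diamond\le g^\circ,\qquad g^+(y;z+d)\le g^+(y;z)+g^\diamond(y;d). \tag{1}$$
These derivatives are positively homogeneous in $g$ and in $d$. If $g=\langle p,F\rangle$ for a fixed mapping $F$, they are continuous in $(p,d)$.

Let $N(y\mid A)$ be the normal cone to a convex set $A$ at $y\in A$. For a nonempty compact convex set $D$, the separation theorem gives
$$0\in D+N(y\mid A)\iff \sigma_D(d)\ge0\ \text{ for all } d\in A-y. \tag{2}$$

Let $X=X_1\times X_2\times X_3$ and $I=\{1,2,3\}$. For a nonempty $S\subset I$, let $X_S\subset X$ consist of the vectors whose components outside $S$ vanish, and let $\mathrm{pr}_S$ be the projection onto $X_S$. Denote by $\partial^Sg(y)$ Clarke's gradient at $0$ of the function $X_S\ni z\mapsto g(y+z)$. For a nonempty $T\subset S$, put
$$\partial_T^Sg(y):=\mathrm{pr}_T\,\partial^Sg(y).$$
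The support function of this set at $d\in X_T$ equals
$$\limsup_{X_S\ni z\to0,\ t\downarrow0}\frac{g(y+z+td)-g(y+z)}t, \tag{3}$$
so the set increases with $S$. The extreme cases for one variable are
$$C_\nu g:=\partial_{\{\nu\}}^{\{\nu\}}g\ \subset\ E_\nu g:=\partial_{\{\nu\}}^{I}g.$$
The first is Clarke's partial gradient. The second is that of Hiriart-Urruty (Studniarski, 1998, Proposition 2.2(a)).

**LEMMA 2.1** *Let $S_1\subset S_2\subset S_3=I$ be the initial segments of an ordering of $I$. For each $d\in X$ there exists $\xi\in X$ such that*
$$\langle\xi,d\rangle\ge g^+(y;d),\qquad \mathrm{pr}_{S_l}\xi\in\partial^{S_l}g(y),\quad l=1,2,3.$$

**Proof.** Let $\sigma_l$ be the support function of $\partial^{S_l}g(y)$ on $X_{S_l}$, and define
$$\rho(z):=\inf\Big\{\sum_l\sigma_l(z_l)\ \Big|\ z_l\in X_{S_l},\ z_1+z_2+z_3=z\Big\}.$$
The $l$-th segment of the path $y,\ y+tz_1,\ y+t(z_1+z_2),\ y+tz$ lies in $y+X_{S_l}$. Adding the three increments of $g$, we get $g^+(y;z)\le\rho(z)$. Thus $\rho$ is finite and sublinear. Choose $\xi$ with $\langle\xi,\cdot\rangle\le\rho$ and $\langle\xi,d\rangle=\rho(d)$. The inclusions hold because $\rho\le\sigma_l$ on $X_{S_l}$. ∎

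Next, take finitely many variables $y_c$, closed convex sets $A_c$, and mappings $F_c$ with values in $R^{k+1}$. Put $F(y)=(F^0(y),\dots,F^k(y)):=\sum_cF_c(y_c)$ and consider the problem
$$\text{minimize } F^0(y)\ \text{ subject to }\ F^1(y)=\dots=F^k(y)=0,\quad y_c\in A_c. \tag{5}$$
Let $\bar y$ be a local minimum point, and write
$$P:=\{p\in R^{k+1}\mid |p|=1,\ p_0\ge0\},\qquad \ell_{c,p}:=\langle p,F_c\rangle.$$
A relatively open set $O\subset P$ will be called a *descent set for $c$* if there is a continuous mapping $d_c:O\to A_c-\bar y_c$ such that $\ell_{c,p}^+(\bar y_c;d_c(p))<0$ on $O$.

**LEMMA 2.2** *If $O_c$ is a descent set for each $c$, then the sets $O_c$ do not cover $P$.*

**Proof.** Suppose they do. Take a partition of unity $(\chi_c)$ on $P$ with $\operatorname{supp}\chi_c\subset O_c$, and put $d(p):=(\chi_c(p)d_c(p))_c$, each component being extended by zero. Let
$$G_t(p):=F(\bar y+td(p))-F(\bar y).$$
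For small $t$, the functions $p\mapsto t^{-1}\langle p,G_t(p)\rangle$ are equicontinuous. Their upper limit as $t\downarrow0$ is negative at each $p$. By compactness,
$$\langle p,G_t(p)\rangle<0\quad\text{for all }p\in P \tag{6}$$
whenever $t$ is small enough. Fix such a $t\le1$ for which all points $\bar y+td(p)$ lie in the neighbourhood where $\bar y$ is optimal.

Let $Q(p)$ be obtained from $G_t(p)$ by replacing its zeroth coordinate with the positive part. If $Q(p)=0$, then $\bar y+td(p)$ is feasible and, by (6), has a smaller cost than $\bar y$. Hence $Q$ has no zeros. The hemisphere $P$ is homeomorphic to a closed ball, so $Q/|Q|:P\to P$ has a fixed point $p$. There $\langle p,G_t(p)\rangle=|Q(p)|>0$, contrary to (6). ∎

We shall use the following fact from dimension theory (Engelking, 1978). Every open cover of a subset of a sphere of dimension at most $\kappa$ admits a subordinate, locally finite partition of unity in which at most $\kappa+1$ functions are nonzero at any point.

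**THEOREM 2.1** *Let $\bar y$ be a local minimum point in (5). For each $c$, let the integer $\kappa_c\ge0$ satisfy one of the following conditions:*

*(a) at most $\kappa_c+1$ components of $F_c$ are not identically zero;*

*(b) $y_c=(x,u)$ and $A_c=A'\times A''$, where $x$ has at most $\kappa_c$ coordinates and $\ell_{c,p}(x,\cdot)$ is convex for all $x$ and all $p\in P$ (the variable $u$ may be absent).*

*Then there exists $p\in P$ such that, for every $c$,*
$$\ell_{c,p}^+(\bar y_c;d)+\kappa_c\,\ell_{c,p}^\diamond(\bar y_c;d)\ge0,\qquad d\in A_c-\bar y_c. \tag{7}$$

**Proof.** Fix $c$, and omit it and the base point from the notation. Let $V(p)$ be the set of directions violating (7). For each $d$ the set $\{p\mid d\in V(p)\}$ is open. By Lemma 2.2, it suffices to show that $O:=\{p\in P\mid V(p)\ne\emptyset\}$ is a descent set.

Let $d=\sum_{l=0}^\kappa\alpha_ld_l$ be a convex combination of elements of $V(p)$. For each $l$, repeated use of (1) gives
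$$\ell_p^+(d)\le\alpha_l\ell_p^+(d_l)+\sum_{l'\ne l}\alpha_{l'}\ell_p^\diamond(d_{l'}).$$
Summing over $l$, we obtain
$$(\kappa+1)\ell_p^+(d)\le\sum_l\alpha_l\big(\ell_p^+(d_l)+\kappa\ell_p^\diamond(d_l)\big)<0. \tag{8}$$

In case (a), let $p'$ consist of the coordinates of $p$ which multiply nonzero components of $F_c$. On $O$ we have $p'\ne0$, and $V(p)$ depends only on $p'/|p'|$. These points form a subset of a sphere of dimension at most $\kappa$, covered by the open sets on which $d\in V(p)$. Take a partition of unity $(\chi_d)$ as described above. By (8), the mapping $p\mapsto\sum_d\chi_d(p'/|p'|)\,d$ has the required property.

In case (b), any subordinate locally finite partition of unity gives a continuous selection of $\operatorname{co}V(p)$ on $O$. Let $a(p)$ be its $x$-component. By Carathéodory's theorem, $a(p)$ is also the $x$-component of a convex combination of $\kappa+1$ elements of $V(p)$. Therefore (8) shows that
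$$B(p):=\{b\in A''-\bar u\mid \ell_p^+(a(p),b)<0\}$$
is nonempty. It is convex, since $\ell_p^+(a,\cdot)$ is an upper limit of convex functions. Each set $\{p\mid b\in B(p)\}$ is open, so a second partition of unity gives a continuous selection $b(p)\in B(p)$. The required mapping is $p\mapsto(a(p),b(p))$. ∎

In particular, take a single variable $y\in A$ and put $L=\langle p,F\rangle$. Then, for arbitrary locally Lipschitzian $F$, some $p\in P$ satisfies
$$L^+(\bar y;d)+kL^\diamond(\bar y;d)\ge0,\qquad d\in A-\bar y. \tag{9}$$
By (1), this implies $L^\diamond(\bar y;d)\ge0$.

## 3. Necessary optimality conditions in the general case

Let $X_1=R^{n_1}$, $X_2=R^{n_2}$, $X_3=R^m$, where $n_1,n_2,m\ge1$, and put $n:=n_1+n_2$. For $0\le i\le r$ and $0\le j\le s$, write $y_{i,j}=(x^h_{i,j},x^v_{i,j},u_{i,j})\in X$. The control problem is
$$\begin{aligned}
&\text{minimize }\ \sum_{i,j}f_{i,j}(y_{i,j})\ \text{ subject to}\\
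&x^h_{i+1,j}=\varphi^h_{i,j}(y_{i,j})\ \ (i<r),\qquad x^v_{i,j+1}=\varphi^v_{i,j}(y_{i,j})\ \ (j<s),\\
&\psi^h_j(x^h_{0,j})=0,\quad\psi^v_i(x^v_{i,0})=0,\quad\psi(x^h_{r,s},x^v_{r,s})=0,\quad u_{i,j}\in U_{i,j}.
\end{aligned}\tag{10}$$
The sets $U_{i,j}$ are closed and convex, and the final condition $\psi=0$ may be absent. The last control is fictitious: $U_{r,s}=\{0\}$, and $f_{r,s}$ depends on the states only.

A *multiplier system* for a feasible process $\bar y$ consists of $\lambda\in\{0,1\}$ and vectors $p^h_{i,j},p^v_{i,j},w^h_j,w^v_i,w$, not all zero, such that
$$p^h_{0,j}\in\partial\langle w^h_j,\psi^h_j\rangle(\bar x^h_{0,j}),\qquad p^v_{i,0}\in\partial\langle w^v_i,\psi^v_i\rangle(\bar x^v_{i,0}), \tag{11}$$
together with vectors $\eta_{i,j}\in N(\bar u_{i,j}\mid U_{i,j})$. For $(i,j)\ne(r,s)$, put
$$H_{i,j}:=\langle p^h_{i+1,j},\varphi^h_{i,j}\rangle+\langle p^v_{i,j+1},\varphi^v_{i,j}\rangle-\lambda f_{i,j},$$
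omitting the first term if $i=r$ and the second if $j=s$. Put also $H_{r,s}:=-\lambda f_{r,s}-\langle w,\psi\rangle$ and
$$\xi_{i,j}:=(p^h_{i,j},p^v_{i,j},\eta_{i,j}),\qquad \ell_{i,j}(y):=\langle p^h_{i,j},x^h\rangle+\langle p^v_{i,j},x^v\rangle-H_{i,j}(y).$$
Gradients of $H_{i,j}$ and $\ell_{i,j}$ are always taken at $\bar y_{i,j}$.

In this notation, Theorem 3.1 of Studniarski (1998) states that each local minimum point has a multiplier system satisfying
$$\mathrm{pr}_\nu\,\xi_{i,j}\in E_\nu H_{i,j}\quad\text{for all }i,j\text{ and }\nu\in I. \tag{12}$$

A *scheme* $\omega$ assigns to each nonempty $T\subset I$ a probability distribution $\omega_T$ on the sets $S$ with $T\subset S\subset I$. For an ordering $\pi$ of $I$, let $S_\pi(T)$ be its shortest initial segment containing $T$. We call $\omega$ *orderable* if there is a probability distribution $\mu$ on the six orderings such that
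$$\sum_\pi\mu(\pi)\,a(S_\pi(T))\le\sum_{S\supset T}\omega_T(S)\,a(S) \tag{13}$$
for every $T$ and every function $a$ on the supersets of $T$ which is nondecreasing under inclusion.

**THEOREM 3.1** *Let $\omega$ be orderable. Each local minimum point of (10) has a multiplier system such that*
$$\mathrm{pr}_T\,\xi_{i,j}\in\sum_{S\supset T}\omega_T(S)\,\partial^S_TH_{i,j}\quad\text{for all }i,j\text{ and all nonempty }T\subset I. \tag{14}$$

**Proof.** Introduce copies $a_j,b_i$ of the boundary states, and replace the boundary conditions by
$$x^h_{0,j}-a_j=0,\quad\psi^h_j(a_j)=0,\qquad x^v_{i,0}-b_i=0,\quad\psi^v_i(b_i)=0.$$
Then (10) has the form (5), with variables $y_{i,j},a_j,b_i$. The corresponding functions $\ell_{c,p}$ are
$$\ell_{i,j},\qquad\langle w^h_j,\psi^h_j\rangle-\langle p^h_{0,j},\cdot\rangle,\qquad\langle w^v_i,\psi^v_i\rangle-\langle p^v_{i,0},\cdot\rangle,$$
where for the moment the vector $p$ of all multipliers is normalized to lie in $P$.

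For a function $g$ on $X$ and a fixed base point, define
$$D^\omega g:=\Big\{\xi\ \Big|\ \mathrm{pr}_T\xi\in\sum_{S\supset T}\omega_T(S)\partial^S_Tg\ \text{ for all }T\Big\}.$$
This is a closed convex subset of $\partial g$, as the case $T=I$ shows. Given $d$, choose $\xi_\pi$ by Lemma 2.1 for each ordering, and put $\xi:=\sum_\pi\mu(\pi)\xi_\pi$.

For $z\in X_T$, let $a(S)$ be the support function of $\partial^S_Tg$ at $z$. It is nondecreasing by (3), and $\langle\xi_\pi,z\rangle\le a(S_\pi(T))$. Thus (13) gives $\xi\in D^\omega g$. Consequently $D^\omega g$ is nonempty and
$$g^+(d)\le\sigma_{D^\omega g}(d). \tag{15}$$

Let $D_c(p):=D^\omega\ell_{c,p}$ for the variables $y_{i,j}$, and $D_c(p):=\partial\ell_{c,p}$ for the copies. These sets are uniformly bounded. They have closed graphs, because the support functions (3) are continuous in $p$. Hence, for each $d\in A_c-\bar y_c$, the set
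$$\{p\in P\mid\sigma_{D_c(p)}(d)<0\}$$
is open. Let $O_c$ be the union of these sets. Since support functions are convex, a partition of unity gives a continuous $d_c:O_c\to A_c-\bar y_c$ with $\sigma_{D_c(p)}(d_c(p))<0$. By (1) and (15), $O_c$ is a descent set.

Lemma 2.2 and (2) now give $p\in P$ such that $0\in D_c(p)+N(\bar y_c\mid A_c)$ for all $c$. For the copies this is (11). For the other variables it is (14), since
$$D^\omega\ell_{i,j}=(p^h_{i,j},p^v_{i,j},0)-D^\omega H_{i,j}.$$
A positive rescaling makes $\lambda\in\{0,1\}$. ∎

**COROLLARY 3.1** *Let $\theta_1,\theta_2,\theta_3\ge0$ and $\theta_1+\theta_2+\theta_3\le1$. Each local minimum point of (10) has a multiplier system such that $\xi_{i,j}\in\partial H_{i,j}$ and*
$$\mathrm{pr}_\nu\,\xi_{i,j}\in\theta_\nu C_\nu H_{i,j}+(1-\theta_\nu)E_\nu H_{i,j}\quad\text{for all }i,j,\nu. \tag{16}$$

**Proof.** Let $\omega_{\{\nu\}}$ put mass $\theta_\nu$ on $\{\nu\}$ and the rest on $I$. Let all other $\omega_T$ be concentrated on $I$. Then (13) holds for any $\mu$ under which each $\nu$ comes first with probability at least $\theta_\nu$. ∎

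**THEOREM 3.2** *Let $\kappa=n+\min\{m,n\}$. Each local minimum point of (10) has a multiplier system such that, for all $i,j$,*
$$\ell^+_{i,j}(\bar y_{i,j};d)+\kappa\,\ell^\diamond_{i,j}(\bar y_{i,j};d)\ge0,\qquad d\in R^n\times(U_{i,j}-\bar u_{i,j}). \tag{17}$$

**Proof.** Use the same reduction to (5). For $(i,j)\ne(r,s)$, the variable $y_{i,j}$ occurs only in the cost and in at most $2n$ scalar constraints. Thus Theorem 2.1(a) applies with the constant $2n$, while (b), with no convex variable, applies with $n+m$. For $y_{r,s}$ and for the copies, (b) applies with $n$. Inequality (7) for the copies implies (11), by (1) and (2). ∎

For any real $\kappa\ge0$, (17) implies $\ell^\circ_{i,j}\ge0$ in the same directions. By (2), the vectors $\eta_{i,j}$ can then be chosen so that $\xi_{i,j}\in\partial H_{i,j}$. Thus (17), like (14), implies (12). The multiplier systems in Theorems 3.1 and 3.2 may be different.

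**REMARK 3.1** The increments in Lemma 2.1 are of the kind used in the definition of $g^\diamond$. Therefore Theorem 3.1 and Corollary 3.1 remain true, with the same proofs, if Michel–Penot subdifferentials replace Clarke's gradients throughout.

## 4. The maximum principle

Better constants are available under the hypothesis of Theorem 4.1 of Studniarski (1998):

**(H)** the mappings $\varphi^h_{i,j},\varphi^v_{i,j}$ are affine in the control, and the functions $f_{i,j}$ are convex in the control.

**THEOREM 4.1** *Assume (H). Then Corollary 3.1 holds for all $\theta\in[0,1]^3$ with $\theta_1+\theta_2\le1$, and Theorem 3.2 holds with $\kappa=n$. In both cases the multiplier system satisfies*
$$H_{i,j}(\bar y_{i,j})=\max_{u\in U_{i,j}}H_{i,j}(\bar x^h_{i,j},\bar x^v_{i,j},u)\quad\text{for all }i,j.$$

**Proof.** Omit the indices $i,j$. The function $\ell$ is convex in the control, so its difference quotients in a direction $b\in X_3$ increase with the step. By continuity,
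$$\ell^\circ(\bar y;b)\le t^{-1}\big(\ell(\bar y+tb)-\ell(\bar y)\big),\qquad t>0. \tag{18}$$
Letting $t\downarrow0$ gives $E_3\ell=C_3\ell$, and hence $E_3H=C_3H$. The first assertion therefore follows from Corollary 3.1 with $\theta_3=0$. The second follows from Theorem 2.1(b) with $x=(x^h,x^v)$.

In both cases $\ell^\circ(\bar y;b)\ge0$ for $b=(0,0,u-\bar u)$, $u\in U$. The maximum condition now follows from (18) with $t=1$. ∎

## 5. Lower bounds

Fix $r,s\ge2$ and the dimensions. We call a condition *valid* if every local minimum point of every problem (10) has a multiplier system satisfying it. Validity *under (H)* is defined in the same way.

In the control problems below there is no final condition, and $\psi^h_j,\psi^v_i$ are identity mappings. All unspecified functions vanish, and all unspecified control sets equal $\{0\}$. In such a problem (12) forces $\lambda=1$. Indeed, if $\lambda=0$, backward induction from $(r,s)$ gives $p^h_{i,j}=p^v_{i,j}=0$, and then (11) gives $w^h_j=w^v_i=0$.

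We write $[z]$ for the first coordinate of a vector $z$, and $\mathbf e$ for the first basis vector of any space.

**LEMMA 5.1** *Let $g:X\to R$ be Lipschitzian and positively homogeneous, and let $d=(d_1,d_2,d_3)\in X$, where $d_1,d_3\ne0$. There is a problem (10) with linear dynamics in which the zero process is globally optimal and has the following property. For each multiplier system satisfying (12), there is $\gamma\in X$ such that*
$$H_{1,1}=\langle\gamma,\cdot\rangle-g,\qquad\langle\zeta,d\rangle\ge g(d),\quad\text{where }\zeta:=\gamma-\xi_{1,1}. \tag{19}$$
*If $g$ does not depend on the control, the problem satisfies (H).*

**Proof.** Let $\Lambda$ be a Lipschitz constant of $g$, and put
$$\beta(y):=\frac{\langle u,d_3\rangle}{|d_3|^2}-\frac{\langle x^h,d_1\rangle}{|d_1|^2}.$$
Choose the data
$$\begin{aligned}
&U_{0,0}=R_+\mathbf e,\qquad\varphi^h_{0,0}=[u]\mathbf e,\qquad\varphi^v_{0,0}=[u]\mathbf e,\qquad f_{0,0}=-g(d)[u],\\
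&\varphi^h_{0,1}=[x^v]d_1,\qquad\varphi^v_{1,0}=[x^h]d_2,\\
&U_{1,1}=R_+d_3,\qquad\varphi^h_{1,1}=\beta(y)\mathbf e,\qquad f_{1,1}=g,\qquad f_{2,1}=\Lambda|d_3|\,|x^h|.
\end{aligned}$$
The process with $u_{0,0}=\tau\mathbf e$ and $u_{1,1}=\tau'd_3$ has the cost
$$g(\tau d_1,\tau d_2,\tau'd_3)-g(\tau d)+\Lambda|d_3|\,|\tau'-\tau|\ge0.$$
Thus the zero process is optimal.

Since $\lambda=1$, the first formula in (19) holds with $\gamma=[p^h_{2,1}]\nabla\beta$, and $\langle\gamma,d\rangle=0$. Conditions (12) at $(0,1)$, $(1,0)$ and $(0,0)$ give, respectively,
$$[p^v_{0,1}]=\langle p^h_{1,1},d_1\rangle,\qquad[p^h_{1,0}]=\langle p^v_{1,1},d_2\rangle,\qquad[p^v_{0,1}]+[p^h_{1,0}]+g(d)\le0.$$
Moreover, $\langle\eta_{1,1},d_3\rangle\le0$. Hence $\langle\xi_{1,1},d\rangle\le-g(d)$, which proves (19). ∎

When $n_1=n_2=m$, we can also compare (16) with nonlinear rules. By a *formula* we mean a mapping $\Phi$ which assigns to each pair $C\subset E$ of nonempty compact convex subsets of $R^m$ a closed convex set $\Phi(C,E)\subset E$, and satisfies $\Phi(C+z,E+z)=\Phi(C,E)+z$ for all $z$. No continuity or monotonicity is assumed.

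**THEOREM 5.1** *(a) In any dimensions, condition (16) with $\theta\in[0,1]^3$ is valid if and only if $\theta_1+\theta_2+\theta_3\le1$. It is valid under (H) if and only if $\theta_1+\theta_2\le1$.*

*(b) Let $n_1=n_2=m$, and let $\Phi$ be a formula. The condition*
$$\mathrm{pr}_\nu\,\xi_{i,j}\in\Phi(C_\nu H_{i,j},E_\nu H_{i,j})\quad\text{for all }i,j,\nu \tag{20}$$
*is valid if and only if $\Phi(C,E)\supset\frac13C+\frac23E$ for all pairs $C\subset E$. It is valid under (H) if and only if $\Phi(C,E)\supset\frac12C+\frac12E$ for all such pairs.*

**Proof.** Sufficiency follows from Corollary 3.1 and Theorem 4.1. For necessity, put $q=3$ in the general case and $q=2$ under (H). Both (16) and (20) imply (12), so Lemma 5.1 applies. When $q=2$, the functions $g$ below do not depend on the control, and so $\zeta_3=0$.

(a) Take $d=(\mathbf e,\mathbf e,\mathbf e)$ and
$$g(y)=\sum_{\nu\le q}[y_\nu]_+-\max_{\nu\le q}[y_\nu]_+.$$
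For $\nu\le q$ we have $C_\nu g(0)=\{0\}$ and $E_\nu g(0)\subset[0,1]\mathbf e$. Conditions (16) and (19) give
$$q-1=g(d)\le\langle\zeta,d\rangle\le\sum_{\nu\le q}(1-\theta_\nu),$$
as required.

(b) Fix $C\subset E$, put $\delta:=\sigma_{-E}-\sigma_{-C}\ge0$, and take
$$g(y)=\sum_{\nu\le q}\sigma_{-E}(y_\nu)-\max_{\nu\le q}\delta(y_\nu)=\min_{\nu\le q}\Big\{\sigma_{-C}(y_\nu)+\sum_{\nu'\le q,\ \nu'\ne\nu}\sigma_{-E}(y_{\nu'})\Big\}.$$
Let $\nu\le q$. On $X_\nu$ the function $g$ equals $\sigma_{-C}$, so $C_\nu g(0)=-C$. The second expression shows that $g(y+b)-g(y)\le\sigma_{-E}(b)$ for $b\in X_\nu$. Hence $E_\nu g(0)\subset-E$.

This inclusion is an equality. That is clear if $C=E$. Otherwise, take $\nu'\le q$ with $\nu'\ne\nu$, and an arbitrarily small $z\in X_{\nu'}$ with $\delta(z)>0$. The first expression gives $g(z+tb)-g(z)=t\sigma_{-E}(b)$ for small $t>0$, and (3) yields the reverse inclusion.

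Now apply Lemma 5.1 with $d=(-b,-b,-b)$, where $0\ne b\in R^m$. Since $\Phi$ commutes with translations, (20) gives $-\zeta_\nu\in\Phi(C,E)$ for $\nu\le q$. By (19),
$$\sigma_C(b)+(q-1)\sigma_E(b)=g(d)\le q\,\sigma_{\Phi(C,E)}(b).$$
As $b$ is arbitrary, $\Phi(C,E)\supset\frac1qC+\frac{q-1}qE$. ∎

In particular, Clarke's partial gradient can be used in either adjoint inclusion of the maximum principle, but not in both, even for scalar states.

**THEOREM 5.2** *Let $n_1,n_2,m\ge4$. Condition (14) is valid if and only if $\omega$ is orderable. For any other scheme, it fails at a global minimum of a problem with linear dynamics and piecewise linear costs.*

**Proof.** In view of Theorem 3.1, suppose that $\omega$ is not orderable. Consider families $(a_T)$ of nondecreasing functions with values in $[0,1]$, where $a_T$ is defined on the supersets of $T$. For every $\mu$, some such family makes the bilinear expression
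$$\sum_T\Big(\sum_\pi\mu(\pi)a_T(S_\pi(T))-\sum_{S\supset T}\omega_T(S)a_T(S)\Big)$$
positive. Both $\mu$ and $(a_T)$ range over compact convex sets. By the minimax theorem, there is one family for which
$$\min_\pi\sum_Ta_T(S_\pi(T))>\sum_T\sum_{S\supset T}\omega_T(S)a_T(S). \tag{21}$$

Each $\nu$ belongs to four sets $T$. Label four coordinates of $X_\nu$ as $y_{\nu,T}$, $T\ni\nu$. Let $v_T\in X_T$ have the coordinates $y_{\nu,T}$, $\nu\in T$, equal to one and all other coordinates zero. Define
$$t_T(y):=\big(\min_{\nu\in T}y_{\nu,T}\big)_+,\qquad g(y):=\min_\pi\sum_Ta_T(S_\pi(T))\,t_T(y),\qquad d:=\sum_Tv_T.$$
Then $g(d)$ is the left-hand side of (21).

Let $T\subset S$ and $y\in X_S$. We have $t_{T'}(y)=0$ unless $T'\subset S$. Moving the elements of $S$ to the front of $\pi$, in their existing order, replaces $S_\pi(T')$ by $S_\pi(T')\cap S$ for such $T'$. Hence the minimum defining $g(y)$ is attained at an ordering which has $S$ as an initial segment. For this ordering $S_\pi(T)\subset S$.

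A step $tv_T$ changes only $t_T$, and increases it by at most $t$. Using the same ordering at the new point, we obtain
$$g(y+tv_T)-g(y)\le t\,a_T(S),\qquad t>0.$$
By (3), the support function of $\partial^S_Tg(0)$ at $v_T$ is at most $a_T(S)$.

If (14) held in the problem of Lemma 5.1, we would have $\zeta\in D^\omega g(0)$, and thus
$$g(d)\le\sum_T\langle\zeta,v_T\rangle\le\sum_T\sum_{S\supset T}\omega_T(S)a_T(S).$$
This contradicts (21). ∎

**THEOREM 5.3** *In any dimensions, condition (17) with a real $\kappa\ge0$ is valid if and only if $\kappa\ge n+\min\{m,n\}$. It is valid under (H) if and only if $\kappa\ge n$. The thresholds are unchanged if $\ell^\circ$ replaces $\ell^\diamond$.*

**Proof.** Condition (17) implies $\ell^\diamond\ge0$, so it becomes weaker as $\kappa$ increases. Sufficiency therefore follows from Theorems 3.2 and 4.1.

For necessity, put $l=\min\{m,n\}$ in the general case and $l=0$ under (H). Let $u'$ consist of the first $l$ coordinates of $u$, and write $z=(x^h,x^v,u')\in R^{n+l}$. Choose
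$$U_{1,1}=R^m,\qquad(\varphi^h_{1,1},\varphi^v_{1,1})=(u',0)\in R^n,$$
$$f_{1,1}=\min\{0,z_1,\dots,z_{n+l}\},\qquad f_{2,1}=|x^h|,\qquad f_{1,2}=|x^v|.$$
Both states at $(1,1)$ vanish for every feasible process. Thus $f_{1,1}\ge-|u'|$, while $f_{2,1}+f_{1,2}\ge|u'|$, and the zero process is optimal.

Suppose that (17) holds with $\ell^\circ$ in place of $\ell^\diamond$. Then $\lambda=1$, and $\ell_{1,1}=f_{1,1}-\langle\alpha,z\rangle$ for some $\alpha\in R^{n+l}$. In the negative $t$-th coordinate direction, $\ell^+_{1,1}=\alpha_t-1$ and $\ell^\circ_{1,1}\le\alpha_t$. Therefore
$$(1+\kappa)\alpha_t\ge1,\qquad t=1,\dots,n+l.$$
In the direction $(1,\dots,1)$, we have $\ell^+_{1,1}=-\sum_t\alpha_t$ and $\ell^\circ_{1,1}\le1-\sum_t\alpha_t$. Hence
$$\kappa\ge(1+\kappa)\sum_t\alpha_t\ge n+l.\qquad∎$$

Finally, we show that the form of inequality (9) is optimal as well as its constant. To a direction $d$ associate the four numbers
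$$a=L^+(\bar y;d),\quad b=-L^+(\bar y;-d),\quad M_0=-L^\diamond(\bar y;-d),\quad M=L^\diamond(\bar y;d). \tag{22}$$
By (1), both $a$ and $b$ always lie in $[M_0,M]$. Inequality (9) adds the restriction $a+kM\ge0$.

**THEOREM 5.4** *Let $k\ge1$, and let real numbers $a,b\in[M_0,M]$ satisfy $a+kM\ge0$. There is a piecewise linear program on $A=R^{k+2}_+$, with $k$ linear equality constraints and minimum point $0$, which has the following property. For every $p\in P$ satisfying Clarke's rule $0\in\partial L(0)+N(0\mid A)$, some $d\in A$ has exactly the values (22).*

**Proof.** For $x=(x_0,\dots,x_k)$, put
$$g(x):=M\sum_ix_i-(M-a)\max_i(x_i)_++(M-b)\max_i(x_i)_-+(M-M_0)\min_i(x_i)_-.$$
Minimize $g(x)+z$ over $(x,z)\in R_+^{k+2}$ subject to $x_i-x_0=0$, $i=1,\dots,k$. Since $g(1,\dots,1)=a+kM\ge0$, the origin is optimal.

Let $e_i$ be a coordinate vector. Then $g(e_i)=a$ and $g(-e_i)=-b$. Along lines parallel to $e_i$, the slopes of $g$ belong to $\{M,a,b,M_0\}$. The slope $M$ occurs when $0<x_i<x_j$ for some $j$. The slope $M_0$ occurs when $x_j<x_i<0$ for all $j\ne i$. By homogeneity, $g^\diamond(0;e_i)=M$ and $g^\diamond(0;-e_i)=-M_0$.

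Each Lagrangian has the form $L=p_0(g(x)+z)-\langle\alpha,x\rangle$, where $\sum_i\alpha_i=0$. If $p_0=0$, Clarke's rule gives $\alpha\le0$, so $\alpha=0$ and $p=0$. Therefore $p_0>0$. Choose $i$ with $\alpha_i\ge0$, and put
$$d:=p_0^{-1}(e_i,\alpha_i/p_0)\in A.$$
The linear function $p_0z-\langle\alpha,x\rangle$ vanishes at $d$. Thus the four numbers of $L$ in the direction $d$ are those of $g$ in the direction $e_i$. ∎

**REMARK 5.1** The new conditions reject processes which the earlier ones accept. Take scalar variables and unconstrained controls, with $x^h_{1,1}=u_{0,1}$, $x^v_{1,1}=u_{1,0}$ and
$$f_{1,1}=\min\{(x^h)_+,(x^v)_+\}-x^h.$$
The zero process is not optimal. Conditions (12) force $\lambda=1$ and $p^h_{1,1}=p^v_{1,1}=0$. Since $f_{1,1}$ vanishes on the cone $0<x^h<x^v$, zero belongs to its Clarke, Michel–Penot and limiting subdifferentials at the origin, so all three rules hold. However, $C_1H_{1,1}=\{1\}$ and $E_1H_{1,1}=[0,1]$, so (16) fails for every $\theta_1>0$. Condition (17) fails for every $\kappa$ in the direction $(1,0,0)$.

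**REMARK 5.2** Inequality (9) and the limiting rule need not have a common multiplier. For the problem of minimizing $-|y|$ subject to $y=0$, (9) forces $p_1=0$, whereas the limiting rule forces $p_1=\pm p_0$.

**REMARK 5.3** The lower Dini derivative cannot replace $L^+$ in (9), whatever constant replaces $k$. For $0\ne y\in R^2$, put
$$\tau(y):=\sin\log\big(1+\big|\log|y|\big|\big),\qquad v:=(\sin\tau,\cos\tau),\qquad F(y):=\langle v,y\rangle v,$$
and let $F(0)=0$. The Jacobian of $F$ equals $vv^T+o(1)$ as $y\to0$, so $F$ is locally Lipschitzian. Since $\cos\tau>0$, the equality $F^1(y)=0$ implies $F^0(y)=0$. Thus the origin minimizes $F^0$ subject to $F^1=0$. For each $p\in P$ we have $L^\circ(0;-p)\le0$, while the lower Dini derivative of $L$ in the direction $-p$ is
$$-\max_{|\tau|\le1}(p_0\sin\tau+p_1\cos\tau)^2<0.$$
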